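# Lipschitz Monotone Equations of Bounded Treewidth With Convex Constraints Need Only a Nearly Linear Number of Scalar Evaluations

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** We study how many scalar evaluations $F_i(x)$ are needed to solve $n$ sparse non-linear equations with a convex constraint. Let $F$ be monotone and $L$-Lipschitz on $\mathbb R^n$, with a known sparsity pattern of treewidth $w$ and a feasible zero within distance $R$ of the initial point. We give a deterministic derivative free algorithm that finds a feasible point with $\|F(x)\|\le\epsilon$ from $n\cdot\mathrm{poly}(w,\log(nLR/\epsilon))$ scalar evaluations. It needs no differentiability, no potential function and no splitting of $F$ into monotone terms. For fixed bandwidth, box constraints and polynomially bounded $LR/\epsilon$, monotonicity can be weakened to the separation condition of projection methods. Then $n^{1+o(1)}$ scalar evaluations suffice, while deterministic methods that always evaluate the whole vector $F$ can need $n^2$. Only evaluations are counted: the algorithm is not efficient in arithmetic operations.

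**INDEX TERMS** Monotone equations, derivative free method, evaluation complexity, treewidth, separating hyperplane, signal reconstruction.

## I. INTRODUCTION

We consider the system

$$F(x)=0,\qquad x\in\Omega, \tag{1}$$

where $F:\mathbb R^n\to\mathbb R^n$ is $L$-Lipschitz and $\Omega$ is a known closed convex set. A solution lies within distance $R$ of a given point $x_0$. We seek $x\in\Omega$ with $\|F(x)\|\le\epsilon$.

If $F$ is monotone, each value $F(y)$ gives a hyperplane that separates $y$ from the solutions [2]. Zheng, Yang and Liang [1] combine such hyperplanes with a spectral step to solve large systems from few function values. All eight of their test systems are banded, but neither their method nor its analysis uses this. We ask what sparsity is worth when $F$ may be non-smooth. Following Brent [3], we count evaluations of single components $F_i$, so that the whole vector costs $n$.

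If $F$ is smooth, a banded Jacobian can be estimated from a few differences [4], but this gives no global bound for Lipschitz maps. The general global bounds are of two kinds. First-order methods solve the unconstrained problem with $O(nLR/\epsilon)$ scalar evaluations [5], and optimal finite-sum methods are also linear in $1/\epsilon$ [6]. Cutting plane methods are logarithmic in $1/\epsilon$, but their bounds are at least of order $n^2$ [7], [8].

Better bounds are known for sums of convex functions. Hochbaum and Shanthikumar [9] treated separable objectives. Dong et al. [10] minimized a sum of low-dimensional convex functions with a nearly linear number of subgradient calls, and Ghadiri et al. [11] allowed unequal costs. The results of [10], [11] permit any overlap of the terms, but every term must be convex and have its own oracle. For (1) there is generally no objective function. Even when there is one, a convex decomposition is an additional requirement [12], and the values of $F$ do not supply its terms. Small treewidth has been exploited for explicitly given linear programs [13].

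In this paper we prove that the sparsity pattern alone is enough. Put $\Lambda=\log(2nLR/\epsilon)$.

- If $F$ is monotone and its pattern has treewidth $w$, then $n\cdot\mathrm{poly}(w,\Lambda)$ scalar evaluations suffice (Theorem 10). At least $n$ are necessary. To our knowledge, no bound both subquadratic in $n$ and polylogarithmic in $1/\epsilon$ was known for general banded monotone systems.
- If $F$ has bandwidth $b$, $\Omega$ is a box, and we assume only $\langle F(y),y-x^*\rangle\ge0$ for a solution $x^*$ and all $y$, then $n\exp\big(O(\sqrt{\Lambda\log(2b\Lambda)})\big)$ suffice (Theorem 11). In this class, deterministic methods that evaluate only whole vectors can need $n^2$ (Proposition 12).

The difficulty is that a separating inequality involves all components at one common point, and its parts need not have a sign. We maintain trial points that can be changed independently on the parts of a nested dissection [14]. A part is evaluated again only when our knowledge of its variables, or of those that separate it from the rest, has changed substantially.

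Several tools are borrowed. We use the change of density of Lewis [15], a determinant criterion as in optimal design [16], weights proportional to costs as in [11], and dyadic accounting of lazy updates as in robust interior point methods [17]. As in [8], an extragradient step provides strict separation in the non-monotone case.

Section II describes the algorithm and Section III states the complexity bounds. Section IV gives the comparison with whole-vector methods and an application. Section V concludes, and Section VI contains the main proofs. We write $\|\cdot\|$ for the Euclidean and spectral norms and $\mathrm{proj}_\Omega$ for the projection onto $\Omega$. The letter $C$ and the constants in $O(\cdot)$ are absolute. Arithmetic is exact and, as in [1], $F$ may be evaluated outside $\Omega$.

## II. ALGORITHM

For each $i$ we are given a set $S_i\ni i$ such that $F_i$ depends only on the variables in $S_i$. The *pattern graph* joins two indices if they lie in a common $S_i$. We say that $F$ has bandwidth $b$ if $S_i\subseteq\{j:|i-j|\le b\}$. In that case the treewidth is at most $2b$.

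We begin with two standard facts. The first follows by recursively removing balanced separators [18].

**Proposition 1:** If the pattern graph has treewidth $w$, there is a tree on $\{0,1,\dots,n\}$, rooted at $0$, in which each $S_i$ lies on a path starting at the root. The largest number $D$ of vertices on a path from the root satisfies $D\le1+(w+1)(1+\log_2n)$.

Note that $2\le D\le n+1$. Let $P_j$ be the path from $0$ to $j$, and let $T_j$ be the subtree rooted at $j$. Both include $j$. Let $d(i)$ be the deepest element of $S_i$, and put $c_j=\#\{i:d(i)\in T_j\}$. Then $c_j\ge1$ and $\sum_{j\ge1}c_j\le nD$.

The second fact is a form of the transportation formula for enlargements [19].

**Proposition 2:** Let $F$ be monotone and $1$-Lipschitz, and let $\bar y=\sum t_ky_k$ be a convex combination. Then

$$\Big\|F(\bar y)-\sum t_kF(y_k)\Big\|^2\le4\sum t_k\langle F(y_k),y_k-\bar y\rangle .$$

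*Proof:* Put $v=\sum t_kF(y_k)-F(\bar y)$ and $y=\bar y+v/2$. Then

$$0\le\sum t_k\langle F(y_k)-F(y),y_k-y\rangle\le\sum t_k\langle F(y_k),y_k-\bar y\rangle-\tfrac12\|v\|^2+\tfrac14\|v\|^2.\qquad\square$$

We rescale so that $x_0=0$ and $L=R=1$, and assume $\epsilon\le1/2$. Then $\Lambda=\log(2n/\epsilon)\ge\log D$. The algorithm has an order $r$. It equals $1$ for monotone systems and $\lceil C_1\sqrt{\Lambda/\log D}\rceil$ otherwise. The remaining parameters are

$$\gamma=e^{-C_0\Lambda},\quad \tau=6n\gamma,\quad \alpha=\frac1{4D\log(1/\gamma)},\quad \sigma=(2500D^4)^{-r},\quad \delta=\frac{\sigma^2}{612D^4}. \tag{2}$$

The absolute constants are chosen sufficiently large, first $C_1\ge2$ and then $C_0$.

**Candidate solutions.** A *cell* is the vertex set of a closed cube of the grid $\gamma\mathbb Z^n$ that meets $\{x\in\Omega:\|x\|\le1\}$. Its points have norm at most $2$. For a family $\mathcal C$ of cells, let $\Pi(\mathcal C)$ be the set of mixtures of the uniform distributions on these cells.

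Let $z_j(x)$ be the restriction to $P_j$ of the vector $(1,x)\in\mathbb R^{\{0,\dots,n\}}$. For distributions $\pi,\pi'$, let $p_j,p_j'$ be the laws of $z_j$. For positive definite matrices $M_j$ of order $|P_j|$, define

$$\mathcal L(\pi,M)=\sum_{j=1}^nc_j\Big[\sum_z\|M_jz\|\,p_j(z)^{1-\alpha}-\log\det M_j\Big]. \tag{3}$$

This function is concave in $\pi$ and convex in $M$. We measure the change of a distribution at node $j$ by

$$\theta_j(\pi,\pi')=\sup_{u\ne0}\frac{\sum_z|\langle u,z\rangle|\,|p_j(z)-p_j'(z)|}{\sum_z|\langle u,z\rangle|\,p_j(z)}.$$

The triangle inequality gives

$$1+\theta_j(\pi,\pi'')\le\big(1+\theta_j(\pi,\pi')\big)\big(1+\theta_j(\pi',\pi'')\big). \tag{4}$$

**Lemma 3:** For non-empty $\mathcal C$, the problem $\max_{\pi\in\Pi(\mathcal C)}\min_M\mathcal L$ has a saddle point. Its value $V(\mathcal C)$ lies in $[-2nD^2\log(1/\gamma),\,5nD]$. Every saddle point $(\pi,M)$ has the following properties.

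(a) $\mathbb E_\pi\|M_jz_j\|\le D$. If $x$ is the midpoint of a cell of $\mathcal C$, then $\|M_jz_j(x)\|\le nD^2$.

(b) There is a vector function $\phi_j$ of $z_j$ with $\|\phi_j\|\le4$ everywhere and $\mathbb E_\pi[M_jz_j\phi_j^T]=I$.

(c) If $(\pi',M')$ is a saddle point for $\mathcal C'\subseteq\mathcal C$ and $0<\vartheta\le1$, then

$$V(\mathcal C)-V(\mathcal C')\ge\frac{\alpha\vartheta^2}{384D}\sum_{j:\,\theta_j(\pi,\pi')\ge\vartheta}c_j .$$

The proof is in Section VI.

**Records.** Each node $j\ge1$ keeps a record $(\pi_j,M_j,\phi_j)$ copied from the saddle point of some round. From now on, $M_j$ and $\phi_j$ denote the recorded objects. At the root, $M_0=\phi_0=1$ and $\pi_0$ is arbitrary.

Node $j$ is *fresh* for $\pi$ if $\theta_j(\pi_j,\pi)\le\delta$, and *stale* otherwise. In each round we renew the records of all stale nodes and all their descendants. This preserves the relation

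$$\theta_k(\pi_k,\pi_j)\le\delta\qquad(k\in P_j). \tag{5}$$

**Base point and directions.** Records come from different rounds, so their moments must be fitted together. Let $\xi$ be a bounded scalar function of $z_j$, and put $\xi_j=\xi$. For $k\in T_j\setminus\{j\}$ with parent $p$, put $\xi_k=\xi_p+\langle h_k,\phi_p\rangle$, where the vector $h_k$ solves

$$\mathbb E_{\pi_k}[z_p\xi_k]=\mathbb E_{\pi_p}[z_p\xi_p]. \tag{6}$$

The vectors $\mathbb E_{\pi_k}[z_k\xi_k]$, $k\in T_j$, agree on their common coordinates. They therefore define a vector $\mathcal E_j\xi$ on $P_j\cup T_j$, which is linear in $\xi$.

Define the matrix $A_j$ by $A_ja=\mathcal E_j\langle a,\phi_j\rangle$. By Lemma 3(b), its rows in $P_j$ form $M_j^{-1}$. The *base point* $m$ is given by $A_0=(1,m)$.

For $k\in P_j$, let $B_{kj}$ be the matrix with $B_{kj}M_je_{P_j}=M_ke_{P_k}$ for every vector $e$. For $j\ge1$ with parent $p$, define $\Psi_j\in\mathbb R^{n\times|P_j|}$ by

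$$\Psi_j=A_j-A_pB_{pj}\ \text{ on the rows in }T_j,\qquad \Psi_j=0\ \text{ on the other rows}. \tag{7}$$

Lemma 7 below shows that

$$x-m=\sum_{j\ge1}\Psi_ja_j(x),\qquad\text{where } a_j(x)=M_j\big(z_j(x)-z_j(m)\big). \tag{8}$$

The *directions* of node $j$ are the columns of $\pm\sigma\Psi_j$. A *move of depth $\ell$* is a sum $\sum u_j$ over the nodes of depth $\ell$, where each $u_j$ is zero or a direction of $j$. Let $Y_k$ be the set of points obtained by adding at most $k$ moves to $m$. The *trial points* are the elements of $Y_r$. Put

$$\mathcal N(v)=\sum_{j\ge1}\|\Psi_j^Tv\|,\qquad \Gamma_k=\max_{y\in Y_k}\mathcal N(F(y)).$$

There are many trial points, but they have at most $(2D^2)^r$ restrictions to any path $P_j$. These restrictions depend only on the records along $P_j$. Thus $(2D^2)^r$ evaluations give $F_i$ at all trial points, and these values remain valid until the record of $d(i)$ is renewed.

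**Tests.** The first test for a candidate $x$ is the separating inequality

$$\langle F(y),x-y\rangle\le\tau\qquad\text{for all }y\in Y_r. \tag{9}$$

The second test is used only when $r=1$. Split the coefficients in (8) by sign to write $m-x=\sum_u\lambda_u(x)u$, where $u$ runs over all directions and $\lambda_u(x)\ge0$. Put $\lambda(x)=1+\sum_u\lambda_u(x)$. The test is

$$\Big\|\lambda(x)F(m)-\sum_u\lambda_u(x)F(m+u)\Big\|\le3\lambda(x)\sqrt{\tau+\Gamma_1}. \tag{10}$$

We call the resulting nested dissection hyperplane method Algorithm NDH.

**Algorithm NDH**

*Step 1 (Initialization):* Let $\mathcal C$ contain all cells. Nodes without a record count as stale.

*Step 2 (Center):* Compute a saddle point of (3) for $\mathcal C$. Let $\pi$ be its distribution and put $\bar x=\mathbb E_\pi x$.

*Step 3 (Stop criterion):* If every node is fresh for $\pi$, stop. Return $\mathrm{proj}_\Omega(\bar x)$ if $r=1$, and $\mathrm{proj}_\Omega(m)$ otherwise.

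*Step 4 (Renewal):* Renew the records of the stale nodes and their descendants. Update $m$ and the matrices $\Psi_j$.

*Step 5 (Evaluation):* For each $i$ such that the record of $d(i)$ was renewed, evaluate $F_i$ at the distinct restrictions of the trial points.

*Step 6 (Elimination):* Remove every cell that has a point failing (9) or, when $r=1$, failing (10). Go to Step 2.

## III. CONVERGENCE ANALYSIS

We use Assumption 4 throughout, together with one of the two assumptions that follow it.

**Assumption 4:** $F$ is $L$-Lipschitz on $\mathbb R^n$, and (1) has a solution $x^*$ with $\|x^*-x_0\|\le R$. The sets $S_i$ and the numbers $L,R$ are known, and $0<\epsilon\le LR/2$.

**Assumption 5:** $\langle F(x)-F(y),x-y\rangle\ge0$ for all $x,y\in\mathbb R^n$.

**Assumption 6:** $\langle F(y),y-x^*\rangle\ge0$ for all $y\in\mathbb R^n$.

Assumption 5 implies Assumption 6. The lemmas below use the scaling of Section II. They assume Assumption 5 when $r=1$ and Assumption 6 otherwise.

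**Lemma 7:** (a) Equation (6) has a unique solution, and (8) holds. Moreover, $\|M_jz_j(m)\|\le2D$, the entries of $\Psi_j$ are at most $144D$ in absolute value, $\|m\|_\infty\le4$, and $\|y\|_\infty\le5$ for $y\in Y_r$.

(b) Suppose that every node is fresh for $\pi$. Then $\|a_j(\bar x)\|\le\sigma^2$ and $\mathbb E_\pi\|a_j(x)\|\le3D^2$. If $v\in\mathbb R^n$ is supported on $P_j\cup T_j$, then

$$\|\Psi_j^Tv\|\le36D\,\mathbb E_\pi|\langle v,x-m\rangle|+\sigma^2\mathcal N(v). \tag{11}$$

**Lemma 8:** A cell whose cube contains $x^*$ is never removed. The algorithm stops after $O\big((2D^2)^r\,nD^4\Lambda^5\delta^{-2}\big)$ scalar evaluations.

Both lemmas are proved in Section VI. The next lemma is the central step. It shows that, at termination, a move hardly changes $F$ along directions of the same or smaller depth. Write $\mathcal N_{\le\ell}$ for the part of the sum $\mathcal N$ over nodes of depth at most $\ell$. The definition of a move gives

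$$|\langle v,U\rangle|\le\sigma\mathcal N_{\le\ell}(v)\ \text{ for moves $U$ of depth}\le\ell,\qquad \mathcal N(v)\le\frac{D^{3/2}}\sigma\max_U\langle v,U\rangle. \tag{12}$$

**Lemma 9:** At termination,

$$\langle F(y),y-m\rangle\ge-\tau-\sigma^2\Gamma_k\qquad(y\in Y_k,\ k\le r). \tag{13}$$

If $k<r$, $y\in Y_k$ and $U$ is a move of depth $\ell$, then

$$\mathcal N_{\le\ell}\big(F(y+U)-F(y)\big)\le\Theta_k:=300D^2(\tau+r\sigma\Gamma_{k+1}). \tag{14}$$

*Proof:* Every point in the support of $\pi$ has passed (9) for the present trial points. By (8) and Lemma 7,

$$|\langle v,\bar x-m\rangle|\le\sigma^2\mathcal N(v)\qquad\text{for all }v. \tag{15}$$

Averaging (9) over $\pi$ now gives (13).

Write $U=\sum u_j$ and $v_j=F(y+u_j)-F(y)$. Each $S_i$ lies on a path from the root, so it meets at most one subtree $T_j$ with $j$ of depth $\ell$. If it meets $T_j$, then $i\in P_j\cup T_j$. Hence $v_j$ is supported on $P_j\cup T_j$. For every set $J$ of nodes of depth $\ell$, we also obtain

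$$F\Big(y+\sum_{j\in J}u_j\Big)=F(y)+\sum_{j\in J}v_j .$$

These points lie in $Y_{k+1}$. By (9) and (12), every $x$ in the support of $\pi$ satisfies

$$\Big\langle F(y)+\sum_{j\in J}v_j,\ x-m\Big\rangle\le\tau+r\sigma\Gamma_{k+1}.$$

For each $x$, choose $J=\{j:\langle v_j,x-m\rangle>0\}$. Since $|t|=2t_+-t$,

$$\sum_j|\langle v_j,x-m\rangle|\le2\tau+2r\sigma\Gamma_{k+1}-\langle F(y)+F(y+U),x-m\rangle .$$

By (15), the expectation of the left side is at most $2\tau+4r\sigma\Gamma_{k+1}$.

Put $Q=\sum_j\mathcal N_{\le\ell}(v_j)$. The subtree of a node deeper than $\ell$ meets the support of at most one $v_j$. Therefore $\sum_j\mathcal N(v_j)\le Q+2\Gamma_{k+1}$. Only nodes $i\in P_j$ contribute to $\mathcal N_{\le\ell}(v_j)$, and $v_j$ is supported on $P_i\cup T_i$ for each of them. Applying (11) at these nodes gives

$$Q\le36D^2(2\tau+4r\sigma\Gamma_{k+1})+\sigma^2D(Q+2\Gamma_{k+1}).$$

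Since $\sigma^2D\le1/2$, we get $Q\le\Theta_k$. The triangle inequality yields (14). $\square$

**Theorem 10:** Suppose that Assumptions 4 and 5 hold, that $\Omega$ is any known closed convex set, and that the pattern graph has treewidth $w$. Algorithm NDH with $r=1$ returns $x\in\Omega$ with $\|F(x)\|\le\epsilon$ after

$$O\big(nD^{30}\Lambda^5\big)$$

scalar evaluations, where $D\le1+(w+1)(1+\log_2n)$ and $\Lambda=\log(2nLR/\epsilon)$.

**Theorem 11:** Suppose that Assumptions 4 and 6 hold, that $F$ has bandwidth $b\ge1$, and that $\Omega$ is a product of closed intervals, bounded or not. A deterministic algorithm returns $x\in\Omega$ with $\|F(x)\|\le\epsilon$ after

$$n\exp\Big(O\big(\sqrt{\Lambda\log(2b\Lambda)}\big)\Big)$$

scalar evaluations. This is $n^{1+o(1)}$ when $b=n^{o(1)}$ and $LR/\epsilon=n^{O(1)}$.

The two theorems are proved in Section VI.

## IV. COMPARISON AND APPLICATION

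### A. COMPARISON WITH WHOLE-VECTOR METHODS

No deterministic method can use fewer than $n$ scalar evaluations. If it never evaluates the $i$th component of $L(x-x_0)$, it cannot distinguish the two maps whose zeros are shifted by $\pm R$ in coordinate $i$. For fixed $w$, Theorem 10 is therefore optimal up to logarithmic factors.

Projection methods such as those of [1], [2] evaluate all components at each point. Under Assumption 6, this restriction can cost a factor $n^{1-o(1)}$.

**Proposition 12:** Let $n\ge2$, $\Omega=\mathbb R^n$, $x_0=0$, $L=3$, $R=n^{3/2}$ and $\epsilon=1/8$. Consider a deterministic method that evaluates only whole vectors and solves every system of bandwidth $1$ satisfying Assumptions 4 and 6. On some such system it makes at least $n$ vector evaluations, hence $n^2$ scalar evaluations.

*Proof:* Let $g(t)$ be the projection of $t$ onto $[-1,1]$. For $a\in\{1,\dots,n\}^n$, put

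$$F_1(y)=g(y_1-a_1),\qquad F_i(y)=\big(1-2|y_{i-1}-a_{i-1}|\big)_+\,g(y_i-a_i)\quad(i\ge2).$$

This map is $3$-Lipschitz and satisfies Assumption 6 with $x^*=a$. If $\|F(y)\|\le1/8$, induction on $i$ gives $|y_i-a_i|\le1/4$. Hence a correct output determines $a$.

When query $t\le n-1$ arrives, choose $a_t$ at distance at least $1/2$ from the $t$th coordinates of the first $t$ queries. This is possible because each query excludes at most one integer. With this rule, the components $i>t$ of answer $t$ vanish, and the others depend only on $a_1,\dots,a_t$. After $n-1$ queries, $a_n$ is still arbitrary. $\square$

Proposition 12 concerns Assumption 6. We make no such claim for monotone systems.

### B. APPLICATION IN SIGNAL RECONSTRUCTION

The $L_1$-norm regularized problem $\min f(x)+\eta\|x\|_1$ has the optimality condition $0\in\nabla f(x)+\eta\,\partial\|x\|_1$. Theorem 10 extends to inclusions of this form.

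**Corollary 13:** Let $F$ be monotone and $L$-Lipschitz with a known pattern of treewidth $w$. Let $B$ be a known product of maximal monotone operators on $\mathbb R$. Suppose that $0\in F(x^*)+B(x^*)$ with $\|x^*-x_0\|\le R$, and put $H=\|F(x_0)\|+LR$. For $0<\epsilon\le LR/2$, a point $p$ with $\mathrm{dist}(0,F(p)+B(p))\le\epsilon$ can be found from $n\cdot\mathrm{poly}(w,\log(2nH/\epsilon))$ scalar evaluations.

*Proof:* Put $\mu=\epsilon/(8R)$ and $t=\mu R^2/H^2$. Let $B_t$ be the Yosida approximation of $B$. The map $\tilde F(x)=F(x)+B_t(x)+\mu(x-x_0)$ is strongly monotone and $(L+1/t+\mu)$-Lipschitz, and it has the same pattern as $F$.

Let $\tilde x$ be its zero. Put $v=B_t(\tilde x)\in B(\tilde x-tv)$ and $v^*=-F(x^*)$, so that $\|v^*\|\le H$. Monotonicity gives

$$\mu\langle\tilde x-x_0,\tilde x-x^*\rangle\le-t\langle v-v^*,v\rangle\le tH^2/4 .$$

Hence $\|\tilde x-x_0\|\le2R$. Apply Theorem 10 to $\tilde F$ on the ball of radius $2R$ about $x_0$, with accuracy $\epsilon/8$. Its output $x$ satisfies $\|F(x)+B_t(x)\|\le3\epsilon/8$ and $\|B_t(x)\|\le3H$. For $p=x-tB_t(x)$, we have $B_t(x)\in B(p)$ and

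$$\|F(p)+B_t(x)\|\le3\epsilon/8+3LtH\le\epsilon.\qquad\square$$

For example, let $f(x)=\sum_kf_k((Ax)_k)$, where $A$ is a convolution with a short kernel and only partial derivatives of $f$ are available. The corollary applies whenever $f$ is convex with a Lipschitz gradient and a minimizer lies within distance $R$. The individual losses $f_k$ need not be convex. Taking $B$ to be the normal cone of $\mathbb R^n_+$ covers monotone complementarity problems. Dense sensing matrices, such as the Gaussian matrix in [1], do not give small treewidth.

## V. CONCLUSION

A Lipschitz monotone system with a known pattern of bounded treewidth can be solved in any convex constraint set that contains a zero from a nearly linear number of scalar evaluations. The dependence on the accuracy is polylogarithmic. For banded systems with box constraints and inverse polynomial accuracy, an almost linear bound holds under the separation condition alone.

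These are bounds on the information needed. The power of $D$ is large, and Algorithm NDH handles exponentially many cells between evaluations. We leave open the optimal dependence on treewidth and the existence of a version with nearly linear running time.

## VI. PROOFS OF THE MAIN RESULTS

### A. A PROOF OF LEMMA 3

*Proof:* Fix $j$ and omit it from the notation. The vector $z$ has norm at most $3$ and takes at most $\gamma^{-2D}$ values.

Let $\pi\in\Pi(\mathcal C)$ and $u=(u_0,u')$. Pairing the vertices of a cell along one coordinate gives $\mathbb E|\langle u,z\rangle|\ge\gamma\|u'\|_\infty/2$. Also $|u_0|\le\mathbb E|\langle u,z\rangle|+2\|u'\|$. Hence $\|u\|\le7\sqrt D\gamma^{-1}\mathbb E|\langle u,z\rangle|$, and so

$$\|M\|\le7\sqrt D\gamma^{-1}\,\mathbb E\|Mz\|. \tag{16}$$

Put $q=p^{1-\alpha}\ge p$. By (16), the bracket in (3) attains its minimum over $M$. With $|\det M|$ in place of $\det M$, the bracket depends only on $M^TM$. The minimizer is therefore optimal among all invertible matrices. Differentiating along $(I+tH)M$ for arbitrary $H$ gives

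$$\sum_zq(z)\frac{(Mz)(Mz)^T}{\|Mz\|}=I,\qquad\sum_zq(z)\|Mz\|=|P_j|. \tag{17}$$

Thus $\mathbb E\|Mz\|\le D$ and $\|M\|\le\gamma^{-2}$.

The minimum equals $|P_j|-\log\det M$, which is at least $-2D\log(1/\gamma)$. Comparison with the identity matrix shows that it is at most $3\gamma^{-2D\alpha}\le5$. All minimizers lie in the compact convex set $\{M\succ0:\|M\|\le\gamma^{-2},\ \log\det M\ge-5\}$. The minimax theorem for continuous concave-convex functions on compact convex sets gives a saddle point. The bounds on $V$ follow from $\sum c_j\le nD$.

(a) The first bound was just proved. Let $\pi'$ be uniform on one cell of $\mathcal C$. The inequality $\mathcal L(\pi',M)\le\mathcal L(\pi,M)$ and (17) give $\sum_jc_j\mathbb E_{\pi'}\|M_jz_j\|\le nD^2$. Jensen's inequality and $c_j\ge1$ give the second bound.

(b) If $p(z)\ge\gamma^{4D}$, then $p(z)\ge q(z)/e$. The other values of $z$ contribute at most $\gamma^{-2D}\cdot3\gamma^{-2}\cdot e\gamma^{4D}\le1/4$ to the second sum in (17). Therefore

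$$W:=\mathbb E\frac{(Mz)(Mz)^T}{\|Mz\|}\succeq\frac3{4e}I\succeq\frac14I .$$

Take $\phi=W^{-1}Mz/\|Mz\|$.

(c) For each $j$, put

$$\Delta_j=\sum_z\|M_jz\|\,|p_j-p_j'|,\qquad X_j=\sum_z\|M_jz\|\frac{(p_j-p_j')^2}{p_j+p_j'},$$

omitting terms with $p_j+p_j'=0$. Between two numbers $p,p'\in[0,1]$, the second derivative of $t^{1-\alpha}$ is at most $-\alpha/(2(p+p'))$. Hence

$$\mathcal L(\pi,M)\ge\mathcal L\Big(\frac{\pi+\pi'}2,M\Big)\ge\frac{\mathcal L(\pi,M)+\mathcal L(\pi',M)}2+\frac\alpha{16}\sum_jc_jX_j .$$

Since $\mathcal L(\pi',M)\ge V(\mathcal C')$, we get $V(\mathcal C)-V(\mathcal C')\ge\frac\alpha8\sum c_jX_j$.

By (b), $\mathbb E_\pi|\langle a,M_jz_j\rangle|\ge\|a\|/4$ for all $a$. Thus $\theta_j(\pi,\pi')\le4\Delta_j$. The Cauchy–Schwarz inequality gives $\Delta_j^2\le X_j(2D+\Delta_j)$. Consequently, $\theta_j(\pi,\pi')\ge\vartheta$ implies $X_j\ge\vartheta^2/(48D)$, which proves (c). $\square$

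### B. A PROOF OF LEMMA 7

*Proof:* Suppose that $\theta_j(\pi_j,\pi')\le\delta$. By Lemma 3(a), every unit vector $a$ and every bounded function $\xi$ of $z_j$ satisfy

$$\mathbb E_{\pi'}|\langle a,M_jz_j\rangle|\le2D,\qquad\big\|M_j(\mathbb E_{\pi_j}-\mathbb E_{\pi'})[z_j\xi]\big\|\le\delta D\|\xi\|_\infty. \tag{18}$$

Lemma 3(b) gives $B_{kj}=\mathbb E_{\pi_j}[M_kz_k\phi_j^T]$. Thus (5) and (18) imply $\|B_{kj}\|\le8D$.

(a) Multiply (6) by $M_p$. By (5) and (18), the coefficient matrix of $h_k$ is within $4\delta D\le1/2$ of $I$, and the right side of the resulting system has norm at most $\delta D\|\xi_p\|_\infty$. So $h_k$ is unique and $\|\xi_k-\xi_p\|_\infty\le8\delta D\|\xi_p\|_\infty$. A path has at most $D$ vertices, so

$$\|\xi_k-\xi\|_\infty\le16\delta D^2\|\xi\|_\infty,\qquad\|\xi_k\|_\infty\le2\|\xi\|_\infty. \tag{19}$$

Taking $j=0$ and $\xi=1$ gives $\|M_kz_k(m)\|\le2D$ and $|m_k|\le4$. The two terms of a column in (7) come from functions bounded by $4$ and $32D$. Its entries are therefore at most $4(4+32D)\le144D$ in absolute value. Since $144Dr\sigma\le1$, the bound on the trial points follows.

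Let $e\in\mathbb R^{\{0,\dots,n\}}$. On $T_j$ we have $\Psi_jM_je_{P_j}=A_jM_je_{P_j}-A_pM_pe_{P_p}$. Summing along $P_k$ gives

$$e_k-e_0m_k=\sum_{j\ge1}(\Psi_jM_je_{P_j})_k\qquad(k\ge1). \tag{20}$$

The choice $e=(0,x-m)$ proves (8).

(b) Let $\xi$ be a bounded function of $z_j$. We claim that

$$\big\|M_k\big((\mathcal E_j\xi)_{P_k}-\mathbb E_\pi[z_k\xi]\big)\big\|\le17\delta D^3\|\xi\|_\infty\qquad(k\in P_j\cup T_j). \tag{21}$$

For $k\in T_j$, the difference in parentheses equals $\mathbb E_{\pi_k}[z_k(\xi_k-\xi)]+(\mathbb E_{\pi_k}-\mathbb E_\pi)[z_k\xi]$. The claim then follows from Lemma 3(a), (18) and (19). For $k=j$ the first term vanishes, and the bound improves to $\delta D\|\xi\|_\infty$. Multiplication by $B_{kj}$ covers $k\in P_j$.

With $j=0$ and $\xi=1$, (21) gives $\|a_k(\bar x)\|\le\sigma^2$. Applying (18) to each coordinate gives $\mathbb E_\pi\|a_k(x)\|\le2D^2+2D\le3D^2$.

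Finally, let $j\ge1$ have parent $p$, and let $a$ be a unit vector. Put

$$\chi=\langle a,\phi_j\rangle-\langle B_{pj}a,\phi_p\rangle,\qquad e=(0,\Psi_ja)-\mathbb E_\pi[(1,x)\chi].$$

Then $|\chi|\le36D$. The matrix $A_j-A_pB_{pj}$ vanishes on the rows in $P_p$. Thus $(0,\Psi_ja)$ equals $A_ja-A_pB_{pj}a$ on all of $P_j\cup T_j$. Applying (21) at $j$ and at $p$ gives

$$\|M_ke_{P_k}\|\le612\delta D^4=\sigma^2\qquad(k\in P_j\cup T_j).$$

For all other $k$ we have $\Psi_k^Tv=0$. By (20),

$$\big|\langle v,\Psi_ja\rangle-\mathbb E_\pi[\chi\langle v,x-m\rangle]\big|=\Big|\sum_k\langle\Psi_k^Tv,M_ke_{P_k}\rangle\Big|\le\sigma^2\mathcal N(v).$$

Maximizing over $a$ proves (11). $\square$

### C. A PROOF OF LEMMA 8

*Proof:* Let $x$ be a vertex of a grid cube containing $x^*$, so that $\|x-x^*\|\le\gamma\sqrt n$. Lemma 7 gives $\|F(y)\|\le6\sqrt n$ at trial points. Assumption 6 then shows that $x$ passes (9).

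Now let $r=1$. Consider any point $x'$ and any representation $m-x'=\sum\lambda_uu$ with $\lambda_u\ge0$, and put $\lambda=1+\sum\lambda_u$. Then $m=\lambda^{-1}\big(x'+\sum\lambda_u(m+u)\big)$. Since $\langle F(m+u),u\rangle\le\Gamma_1$, Proposition 2 gives

$$\Big\|\lambda F(m)-\sum\lambda_uF(m+u)-F(x')\Big\|\le2\lambda\sqrt{\langle F(x'),x'-m\rangle_++\Gamma_1}. \tag{22}$$

For $x'=x$ we have $\|F(x)\|\le\gamma\sqrt n\le\sqrt\tau$ and $\langle F(x),x-m\rangle\le\tau$. So $x$ also passes (10), and its cell survives.

To count evaluations, suppose that the algorithm does not stop in rounds $0,\dots,T$, where $T\ge1$. Let $\pi^t$ be the distribution in round $t$, and put

$$K=\sum_{t=1}^T\ \sum_{j\text{ stale in round }t}c_j,\qquad h=1+\lfloor\log_2T\rfloor .$$

Then $T\le K$, and these rounds use at most $(2D^2)^r(n+K)$ evaluations.

If $j$ is stale in round $t$ and was last renewed in round $s$, then $\theta_j(\pi^s,\pi^t)>\delta$. Split $[s,t]$ into at most $2h$ dyadic intervals. By (4), the distributions at the ends of one of them satisfy $\theta_j\ge\delta/(4h)$. Charge $c_j$ to that interval. For fixed $j$, the intervals $[s,t]$ have disjoint interiors, so $j$ charges no dyadic interval twice.

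There are $h$ dyadic lengths. For each length, the bounds of Lemma 3(c) telescope, and the total decrease of $V$ is $O(nD^2\Lambda)$. Therefore

$$K=O\Big(h\cdot\frac{Dh^2}{\alpha\delta^2}\cdot nD^2\Lambda\Big)=O\big(h^3nD^4\Lambda^2\delta^{-2}\big).$$

For both choices of $r$ we have $\log(1/\delta)=O(\Lambda)$. Since $2^{h-1}\le T\le K$, it follows that $h=O(\Lambda)$. This bounds $T$ and proves the stated count. $\square$

### D. A PROOF OF THEOREM 10

*Proof:* For $r=1$ we have $\delta^{-2}=O(D^{24})$, so Lemma 8 gives the number of evaluations. It remains to bound the residual at termination.

We first show that $\Gamma_1$ is small. For a move $U$, put $v_U=F(m+U)-F(m)$. If a move $U'$ is not deeper than $U$, then (12) and (14) give $|\langle v_U,U'\rangle|\le\sigma\Theta_0$. If $U'$ is deeper, monotonicity between $m+U$ and $m+U'$ gives

$$\langle v_U,U'\rangle\le\langle v_U,U\rangle-\langle v_{U'},U\rangle+\langle v_{U'},U'\rangle\le3\sigma\Theta_0 .$$

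Applying (13) at $m-U'$ gives $\langle F(m),U'\rangle\le\tau+\sigma^2\Gamma_1+\sigma\Theta_0$. Thus, for all moves $U$ and $U'$,

$$\langle F(m+U),U'\rangle\le\tau+\sigma^2\Gamma_1+4\sigma\Theta_0 .$$

By (12) and (2),

$$\Gamma_1\le1201D^4\sigma\,(\tau/\sigma^2+\Gamma_1)\le\tfrac12(\tau/\sigma^2+\Gamma_1).$$

Hence $\Gamma_1\le\tau/\sigma^2$.

Next, Lemma 7 gives $\|2Da_j(\bar x)\|_1\le\sigma$. For each depth $\ell=1,\dots,D$, the point $m+\sum_{j\text{ of depth }\ell}2D\,\Psi_ja_j(\bar x)$ therefore lies in the convex hull of $Y_1$. By (8), the average of these points is $2\bar x-m$. For $y\in Y_1$, monotonicity, (12) and (15) give

$$\langle F(\bar x),y-\bar x\rangle\le\langle F(y),y-\bar x\rangle\le(\sigma+\sigma^2)\Gamma_1\le\Gamma_1 .$$

Taking the convex combination that represents $2\bar x-m$, we obtain $\langle F(\bar x),\bar x-m\rangle\le\Gamma_1$.

Put $\bar\lambda_u=\mathbb E_\pi\lambda_u(x)$ and $\bar\lambda=1+\sum\bar\lambda_u$. Then $m-\bar x=\sum\bar\lambda_uu$, and Lemma 7 gives $\bar\lambda\le1+3nD^{5/2}/\sigma$. Every point in the support of $\pi$ has passed (10). Averaging that test gives

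$$\Big\|\bar\lambda F(m)-\sum\bar\lambda_uF(m+u)\Big\|\le3\bar\lambda\sqrt{\tau+\Gamma_1}.$$

Combining this with (22) at $x'=\bar x$ yields

$$\|F(\bar x)\|\le6\bar\lambda\sqrt{\tau+\Gamma_1}\le(2n)^C\sqrt\gamma,$$

where $C$ does not depend on $C_0$. All points of all cells lie within $\gamma\sqrt n$ of the convex set $\Omega$, and so does $\bar x$. Hence

$$\|F(\mathrm{proj}_\Omega\bar x)\|\le(2n)^C\sqrt\gamma+\gamma\sqrt n\le\epsilon$$

for sufficiently large $C_0$. $\square$

### E. A PROOF OF THEOREM 11

*Proof:* In the scaling of Section II, define

$$G(y)=\tfrac13\Big[F\big(y-\tfrac12F(y)\big)+y-\mathrm{proj}_\Omega y\Big].$$

This map is $1$-Lipschitz, vanishes at $x^*$ and has bandwidth $2b$. One of its components costs at most $2b+2$ scalar evaluations of $F$. Put $y'=y-F(y)/2$. Assumption 6 gives

$$\langle F(y'),y-x^*\rangle\ge\tfrac12\langle F(y'),F(y)\rangle\ge\tfrac14\|F(y)\|^2 .$$

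Together with the projection inequality, this yields

$$\langle G(y),y-x^*\rangle\ge\tfrac1{12}\|F(y)\|^2+\tfrac13\mathrm{dist}(y,\Omega)^2. \tag{23}$$

Run Algorithm NDH on $G$ with $r=\lceil C_1\sqrt{\Lambda/\log D}\rceil\ge2$. Below, $\Gamma_k$ and $\Theta_k$ refer to $G$. We have $D=O(b\Lambda)$ and

$$\sigma^{-1}\le D^{16r}\le\exp\big(32C_1\sqrt{\Lambda\log D}\big).$$

Lemma 8 therefore gives the stated number of evaluations.

To bound the residual, fix $k<r$ at termination and put

$$E(y)=\langle G(y),y-m\rangle,\qquad\eta=\tau+\sigma^2\Gamma_{k+1}+r\sigma\Theta_k .$$

Write $y\in Y_k$ as $m+U_1+\dots+U_k$, with moves of non-decreasing depth, and put $y_i=m+U_1+\dots+U_i$. Let $U$ be a move at least as deep as $U_1,\dots,U_i$. Then

$$E(y_i\pm U)=E(y_i)\pm\langle G(y_i),U\rangle+\langle G(y_i\pm U)-G(y_i),\ y_i\pm U-m\rangle .$$

By (12) and (14), the last term is at most $r\sigma\Theta_k$ in absolute value. The minus sign and (13) give

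$$\langle G(y_i),U\rangle\le E(y_i)+\eta .$$

The plus sign with $U=U_{i+1}$ then gives $E(y_{i+1})\le2E(y_i)+2\eta$. Since $E(y_0)=0$, we conclude that $\langle G(y_i),U\rangle\le(2^{i+1}-1)\eta$.

Now let $U$ be any move, and let $i$ be the number of moves $U_1,\dots,U_k$ that are not deeper than $U$. By (12) and (14), adding each remaining move changes $\langle G(\cdot),U\rangle$ by at most $\sigma\Theta_k$. Hence $\langle G(y),U\rangle\le2^r\eta$. By (12), (2) and $r\ge2$,

$$\Gamma_k\le301\cdot2^rr^2D^4\sigma\,(\tau/\sigma^2+\Gamma_{k+1})\le D^{-r}(\tau/\sigma^2+\Gamma_{k+1}).$$

Lemma 7(a) gives $\Gamma_r\le(2n)^C$. Iterating over $k$, we obtain

$$\Gamma_0\le(2n)^CD^{-r^2}+\tau/\sigma^2 .$$

Let $x^c$ be the midpoint of a grid cube containing $x^*$. Its cell is present in every round. Lemma 3(a) and Lemma 7(a) therefore give $\|a_j(x^c)\|\le2nD^2$ for all recorded matrices. By (8),

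$$\langle G(m),m-x^*\rangle\le2nD^2\Gamma_0+\tau\le(2n)^C\big(e^{-C_1^2\Lambda}+e^{(64C_1-C_0)\Lambda}\big),$$

where $C$ depends on neither $C_0$ nor $C_1$. Choose $C_1$ and then $C_0$ so that the right side is at most $\epsilon^2/48$. By (23), both $\|F(m)\|$ and $\mathrm{dist}(m,\Omega)$ are at most $\epsilon/2$. Thus $\|F(\mathrm{proj}_\Omega m)\|\le\epsilon$. $\square$
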